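# Exact semidefinite relaxations for non-metric multidimensional scaling of random points

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper shows that convex optimization solves non-metric multidimensional scaling exactly for random points. The data are noiseless comparisons of distances among $n$ independent points in $\mathbb R^d$, where $d$ is fixed and the density is bounded above and below on a convex body. Given the ordering of all distances, two semidefinite programs return, with probability tending to one, a Gram matrix of rank exactly $d$ that reproduces the ordering. The method needs neither a starting point nor the value of $d$. Its one parameter is a threshold, which must be small enough for the density. When only about $m$ random comparisons are observed and $\delta>0$ is fixed, the first program recovers every point to within $n^{1+o(1)}/m$, up to similarity, if $m\ge n^{1+\delta}$. At most $n^2$ programs give an exact realization if $m\ge n^{2d/(2d-1)+\delta}$. For the complete ordering, we also prove that a warm-started primal–dual splitting method for the second program needs only $d$ eigenvectors at every iteration.

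## 1 Introduction

This paper studies convex relaxations of *non-metric multidimensional scaling* (NMDS) [13, 18]. The input is a set $\Omega$ of comparisons between pairs of $n$ items. A *realization* in $\mathbb R^d$ is a set of points $y_1,\dots,y_n$ with

$$\|y_i-y_j\|<\|y_k-y_l\|\quad\text{for all }(\{i,j\},\{k,l\})\in\Omega. \tag{1}$$

The constraints are linear in the Euclidean distance matrix (EDM) of the points, and hence in their Gram matrix. The difficulty is that the Gram matrix must have rank at most $d$.

Agarwal et al. [1] replace the rank constraint by a trace penalty. Jiang and Yao [11] solve this model with the primal–dual hybrid gradient method (PDHG), and obtain low-rank iterates by truncating each conic projection. Their convergence result is conditional on an error test for the truncation. Two questions remain. Can a convex relaxation of (1) be guaranteed to have solutions of rank $d$? And can the truncation be justified in advance?

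There is an evident obstacle. Every ordering is realizable in dimension $n-1$, and most orderings need dimension proportional to $n$ [4]. Even if the ordering comes from points $x_i\in\mathbb R^d$, it is shared by high-rank EDMs far from the true one, such as $[\,1-\exp(-\|x_i-x_j\|^2)\,]$. So the constraints do not force low rank, and the objective has to select it.

**Contributions.** We answer both questions for independent points from a density bounded above and below on a convex body in $\mathbb R^d$, with $d$ fixed. Each comparison is observed, without error, independently with probability $m/n^4$. The method first minimizes the sum of the short squared distances, at fixed total variance and subject to the comparisons. "Short" refers to an estimated quantile $\theta$, which must be below a constant depending on the density. The method then repeatedly minimizes the variance outside the leading eigenspace of the previous solution. Every step is a semidefinite program (SDP), which we assume is solved exactly.

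Let $m_*=n^{2d/(2d-1)}$ and fix $\delta\in(0,1)$. The following hold with probability tending to one.

- If $m\ge n^{1+\delta}m_*$, and in particular for the complete ordering, every solution of the second SDP has rank exactly $d$ and gives a realization of (1). If $m\ge n^{\delta}m_*$, the same is true after at most $n^2$ SDPs (Theorem 3). In the plane this requires only $n^{4/3+\delta}$ comparisons, so most pairs are never compared with anything.
- If $m\ge n^{1+\delta}$, the first SDP already locates every point to within $n^{1+o(1)}/m$, up to similarity (Theorem 2).
- For the complete ordering, PDHG for the second SDP, started at the solution of the first, has projections of rank $d$ at every iteration. Truncation then causes no error (Corollary 1).

The main tool is a global error bound for order-preserving EDMs of arbitrary rank (Theorem 1).

**Related work.** Kleindessner and von Luxburg [12] and Arias-Castro [2] prove that realizations in $\mathbb R^d$ converge to the true configuration; see also [3]. For random points and all comparisons, the rate in [2] is $(\log n/n)^{1/d}$. Ellenberg and Jain [8] obtain worst-case rates on the line and give numerical evidence for dimension-free rates for random points. These results presuppose that a realization has been found. Jain, Jamieson and Nowak [10] bound the error of convex estimators for noisy triplets with a known noise model. Lu, Zhang and Li [14] study feasibility and a penalty algorithm for rank-constrained EDM problems with ordinal constraints. Exactness of SDP relaxations is known when the distances themselves are given [19]. We know of no earlier exactness theorem for ordinal data.

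The ingredients of the method are not new. Flattening a configuration by stretching long distances and shrinking short ones goes back to Shepard [18], and our first SDP is an ordinal form of maximum variance unfolding [21]. The later SDPs are Dattorro's convex iteration [6], which is closely related to minimum volume embedding [17]. One step of this kind is analyzed for noisy matrix completion in [15] and for noisy distances by Ding and Qi [7]. Garber and Kaplan [9] show that truncated projections are exact near a strictly complementary solution. Corollary 1 uses their idea; our part is to prove the complementarity and the proximity that it requires.

**Outline.** Section 2 collects facts about EDMs. Section 3 describes the random model and the method. Section 4 proves the error bound, and Section 5 proves exactness.

## 2 Euclidean distance matrices

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the Frobenius and nuclear norms, and $\langle A,B\rangle=\operatorname{tr}(A^TB)$. The symbols $\le$ and $|\cdot|$ act entrywise.

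**Gram matrix parametrization.** The EDM with Gram matrix $Y$ is
$$\mathcal D(Y)=\operatorname{diag}(Y)\mathbf 1^T+\mathbf 1\operatorname{diag}(Y)^T-2Y.$$
Let $V=I-\mathbf 1\mathbf 1^T/n$. If $Y\mathbf 1=0$, then $Y=-\frac12V\mathcal D(Y)V$. We fix translation and scale by working in
$$\mathcal T=\{Y\succeq0\mid Y\mathbf 1=0,\ \operatorname{tr}Y=n\}.$$

**Decomposition at a low-rank matrix.** Let $Y^\star=\Xi\Xi^T\in\mathcal T$, where $\Xi\in\mathbb R^{n\times d}$ has rows $\xi_i$ and
$$\max_i\|\xi_i\|\le C,\qquad \Xi^T\Xi\succeq cnI. \tag{2}$$
Here and below, $c$ and $C$ are positive constants independent of $n$. Let $P^\star$ be the projector on the range of $\Xi$. For $Y\in\mathcal T$, define
$$Z=Y-Y^\star,\qquad E=\mathcal D(Z),$$
$$W=(I-P^\star)Y(I-P^\star),\qquad U=(I-\tfrac12P^\star)Z\Xi(\Xi^T\Xi)^{-1}.$$
Then $Z=\Xi U^T+U\Xi^T+W$ and $W\succeq0$. With $u_i$ the rows of $U$ and $h_i=W_{ii}$,
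$$E_{ij}=2\langle\xi_i-\xi_j,u_i-u_j\rangle+h_i+h_j-2W_{ij}. \tag{3}$$
We measure the error by $a_i=\|u_i\|+h_i$ and $\alpha=\alpha(Y)=\max_ia_i$. Since $|W_{ij}|\le\sqrt{h_ih_j}$ and $\|W\|_*=\operatorname{tr}W$,
$$|Z_{ij}|+|E_{ij}|\le C\alpha,\qquad\|E\|_*\le Cn\alpha. \tag{4}$$

**Lemma 1.** *Let $P$ be the projector on the $d$ leading eigenvectors of $Y\in\mathcal T$. If $\alpha$ is below a small constant, then $\|P-P^\star\|\le C\alpha$ and $PY=RR^T$, where $R\in\mathbb R^{n\times d}$ satisfies $R^T\mathbf 1=0$ and has rows with $\|R_i-\xi_i\|\le C\alpha$.*

*Proof.* We have $\|PY-Y^\star\|\le2\|Z\|\le Cn\alpha$. Set $R=PY\Xi(\Xi^TPY\Xi)^{-1/2}$. Then $RR^T=PY$, because $PY$ has rank $d$. The same formula with $Y^\star$ in place of $PY$ gives $\Xi$. By (2), it follows that $\|R-\Xi\|\le C\alpha\sqrt n$, and hence $\|P-P^\star\|\le C\alpha$. Since $YR=RR^TR$,
$$R-\Xi=ZR(R^TR)^{-1}+Y^\star\big(R(R^TR)^{-1}-\Xi(\Xi^T\Xi)^{-1}\big).$$
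The rows of $Z$ and $Y^\star$ have norms at most $C\alpha\sqrt n$ and $C\sqrt n$. The matrices multiplying them have norms at most $C/\sqrt n$ and $C\alpha/\sqrt n$. □

## 3 Semidefinite programs for NMDS

### 3.1 Problem formulation

Let $K\subset\mathbb R^d$ be compact and convex, with nonempty interior and diameter $L$. Let $\mu$ be a probability measure on $K$ whose density lies between two positive constants. The points $x_1,\dots,x_n$ are independent with law $\mu$. For a pair $e=\{i,j\}$, put $r_e=r_{ij}=\|x_i-x_j\|$.

Each unordered couple of distinct pairs is observed independently with probability $p=p_n\in(0,1]$. It is recorded in $\Omega$ as $(e,e')$, with $r_e<r_{e'}$. Put $m=pn^4$, so that $\mathbb E|\Omega|\sim m/8$. Throughout, we fix $\delta\in(0,1)$ and $0<\epsilon\le\delta/20$, assume $m\ge n^{1+\delta}$, and write
$$\Delta=n^\epsilon,\qquad\tau=n\Delta/m.$$
Constants may depend on $\mu$, $\delta$ and $\epsilon$. "With high probability" (w.h.p.) means with probability tending to one as $n\to\infty$.

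Let $F$ and $f$ be the distribution function and density of $r_{12}$. We use two elementary facts.

- **(F1)** For each $y\in K$, the density of $\|x_1-y\|$ at $t$ is at most $Ct^{d-1}$. Hence $f(t)\le Ct^{d-1}$, and for $e\ne e'$ the joint density of $(r_e,r_{e'})$ is at most $C(tt')^{d-1}$.
- **(F2)** For each $L'<L$, we have $f(t)\ge c(L')\,t^{d-1}$ on $(0,L']$. Indeed, the average of $\operatorname{vol}(K\cap(K-tv))$ over unit vectors $v$ is continuous and positive for $0\le t<L$.

We take $\xi_i=(x_i-\bar x)/\rho_n$, where $\bar x$ is the sample mean and $\rho_n^2=n^{-1}\sum_i\|x_i-\bar x\|^2$. Then (2) holds w.h.p. The feasible set of all our programs is
$$\mathcal F=\{Y\in\mathcal T\mid\mathcal AY\ge n^{-5}\mathbf 1\},\qquad(\mathcal AY)_{(e,e')}=\mathcal D(Y)_{e'}-\mathcal D(Y)_e\quad\text{for }(e,e')\in\Omega.$$
Any matrix of rank $d$ in $\mathcal F$ gives a realization of (1). When $p=1$, the $\binom n2-1$ comparisons of consecutive distances define the same set $\mathcal F$.

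By (F1), $\mathbb P(|r_e^2-r_{e'}^2|\le t)\le Ct\log(1/t)$ for small $t$. A union bound gives, w.h.p.,
$$\mathcal AY^\star\ge(n^{-\epsilon}/m)\mathbf 1,\qquad\text{and so } Y^\star\in\mathcal F. \tag{5}$$

We will also use the matrix Bernstein inequality [20, Theorem 6.1.1]. Let $X_v$ be independent centered $n\times n$ matrices with $\|X_v\|\le b$. If $\sum_v\mathbb EX_vX_v^T$ and $\sum_v\mathbb EX_v^TX_v$ have norms at most $w$, then
$$\mathbb E\Big\|\sum_vX_v\Big\|\le C\big(\sqrt{w\log n}+b\log n\big). \tag{6}$$

### 3.2 Algorithm description

**Short pairs.** Let $N=\binom n2$, and let $H$ be the symmetric matrix with zero diagonal and entries
$$H_e=(pN)^{-1}\,\#\{e'\mid(e',e)\in\Omega\}.$$
Let $\widehat H$ be a best symmetric approximation of $H$, in Frobenius norm, of rank at most $\lceil\log n\rceil$. Fix $\theta\in(0,1)$. Set $\omega_{ij}=1$ if $\widehat H_{ij}\le\theta$, and $\omega_{ij}=0$ otherwise.

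**Iterations.** Choose any solutions
$$Y^{(0)}\in\operatorname*{argmin}_{Y\in\mathcal F}\ \langle\omega,\mathcal D(Y)\rangle, \tag{7a}$$
$$Y^{(k)}\in\operatorname*{argmin}_{Y\in\mathcal F}\ \langle V-P_k,Y\rangle,\qquad k=1,2,\dots, \tag{7b}$$
where $P_k$ is the projector on the $d$ leading eigenvectors of $Y^{(k-1)}$. If $d$ is unknown, use the number of eigenvalues of $Y^{(0)}$ above $n/\log n$. We denote the optimal value of (7b) by $nv_k$.

Define $s$ by $F(s)=\theta$. A standard spectral denoising argument shows that $\omega$ identifies most pairs of length at most $s$.

**Lemma 2.** *In probability, $n^{-2}\sum_{i,j}|\omega_{ij}-1_{\{r_{ij}\le s\}}|\to0$.*

*Proof.* Let $\bar H=\mathbb E[H\mid x_1,\dots,x_n]$. Since $pN\ge cn^{\delta-1}$, (6) gives $\mathbb E\|H-\bar H\|\le Cn^{1-\delta/2}\log n$. Also $\mathbb E(\bar H_e-F(r_e))^2=O(1/n)$.

Partition $K$ into at most $\lceil\log n\rceil$ sets of vanishing diameter. This gives a block-constant symmetric matrix $H_0$, of rank at most $\lceil\log n\rceil$, with entries $F(r_{ij})+o(1)$. Expanding $\|\widehat H-H\|_F^2\le\|H_0-H\|_F^2$ yields
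$$\|\widehat H-H_0\|_F\le2\sqrt{2\lceil\log n\rceil}\,\|H-\bar H\|+2\|\bar H-H_0\|_F,$$
which is $o(n)$ in probability. The claim follows because $F(r_{12})$ is uniform on $[0,1]$. □

## 4 An error bound for order-preserving EDMs

Comparisons between nearly equal distances force the error $E$ to be almost a function of distance. Positive semidefiniteness imposes a subadditivity property on this function, and the objective (7a) then forces it to vanish. All approximation errors will be $O(\tau)+o(\alpha)$, so a limiting argument yields a rate.

### 4.1 Near ties

For $\sigma=\pm1$, let $I^\sigma(y_1,\dots,y_4)$ be the indicator of
$$0<\sigma\big(\|y_3-y_4\|-\|y_1-y_2\|\big)\le\tau.$$
For a quadruple $q=(i,j,k,l)$ of distinct indices, write $x_q=(x_i,x_j,x_k,x_l)$. Set $\chi_q^\sigma=I^\sigma(x_q)$ if $\{i,j\}$ is compared with $\{k,l\}$, and $\chi_q^\sigma=0$ otherwise. For every $Y\in\mathcal F$,
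$$\chi_q^\sigma=1\quad\Longrightarrow\quad\sigma(E_{ij}-E_{kl})\le C\tau. \tag{8}$$

A *test function* is a product $\phi=\phi'(y_1,y_2)\phi''(y_3,y_4)$ of bounded Borel functions. For distinct positions $b,b'\in\{1,2,3,4\}$, define a matrix $M=M^{bb'}[\phi,\sigma]$ and a kernel $\kappa_n$ by
$$M_{ij}=\frac1\Delta\sum_{q:\,q_b=i,\ q_{b'}=j}\chi_q^\sigma\phi(x_q),$$
$$\kappa_n(y,y')=\frac1\tau\,\mathbb E\big[(I^\sigma\phi)(x_1,\dots,x_4)\mid x_b=y,\ x_{b'}=y'\big].$$

**Lemma 3.** *Fix $\phi,\sigma,b,b'$. The kernels $\kappa_n$ are uniformly bounded and converge in $L^1(\mu\otimes\mu)$ to a kernel $\kappa$. Moreover, w.h.p.,*
$$\big\|M-n^{-1}[\kappa_n(x_i,x_j)]\big\|\le\Delta^{-1/4},\qquad\max_i\Big|(M\mathbf 1)_i-\int\kappa_n(x_i,\cdot)\,d\mu\Big|\le\Delta^{-1/4}.$$

*Proof.* Fix a third position $b''$. Let $\psi_n$ be $\tau^{-1}$ times the conditional expectation of $I^\sigma\phi$ given the three points other than $x_{b''}$. By (F1), $|\psi_n|\le C$.

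Suppose $b''=4$; the other cases are symmetric. Then $\psi_n$ is $\phi'(x_1,x_2)$ times the average of a bounded function, determined by $x_3$, over an interval of length $\tau$ with endpoint $r_{12}$. The variable $r_{12}$ has a density and is independent of $x_3$. So $\psi_n$ converges almost surely, by Lebesgue's differentiation theorem. Conditioning on $x_b,x_{b'}$ proves the first claim.

We next bound the number of near ties through two given indices $i,j$. Form a graph on the other indices, joining $v$ and $v'$ if $\chi_q^\sigma=1$ for some ordering $q$ of $\{i,j,v,v'\}$. By integrating out leaves one at a time, a given forest with $\ell$ edges is present with probability at most $(Cp\tau)^\ell$. Hence some forest with 15 edges is present with probability at most $(Cn^2p\tau)^{15}=(C\Delta/n)^{15}$. A graph with no such forest has a bounded number of edges. Therefore, with probability $1-O(n^{-10})$, any two indices lie in at most $C$ quadruples with $\chi_q^\sigma=1$.

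Now we decouple. For $J\subseteq\{1,\dots,n\}$, let $M^J$ retain the quadruples whose only index in $J$ is $q_{b''}$. For uniformly random $J$, we have $M=16\,\mathbb E_JM^J$. Fix $J$ and condition on the points outside $J$. Grouping by $q_{b''}=v$ gives $\Delta M^J=\sum_{v\in J}X_v$, with independent terms.

Let $\widehat X_v$ be the corresponding term for $\phi=1$. Replace $X_v$ by zero if a row or column sum of $\widehat X_v$ exceeds $C$. By the bound on near ties, this changes the unconditional expectations below by $O(n^{-6})$. The modified terms satisfy
$$\|X_v\|\le C,\qquad X_vX_v^T\preceq C\operatorname{Diag}(\widehat X_v\mathbf 1),\qquad X_v^TX_v\preceq C\operatorname{Diag}(\widehat X_v^T\mathbf 1),$$
by the Cauchy–Schwarz inequality. Each row or column sum of $\sum_v\widehat X_v$ has conditional mean at most $Cn^3p\tau=C\Delta$. Apply (6), after centering, to $X_v$ and to $\operatorname{Diag}(X_v\mathbf 1)$. The expected deviation of $M^J$ from its conditional mean is then at most $C\Delta^{-1/2}\log n$, both in spectral norm and in the maximum over row sums.

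For distinct $i,j\notin J$, the conditional mean of $M^J_{ij}$ is
$$n^{-3}|J|\sum_{l\notin J\cup\{i,j\}}\psi_n(x_i,x_j,x_l).$$
By Hoeffding's inequality, with probability $1-O(n^{-10})$ all these entries are within $Cn^{-3/2}\sqrt{\log n}$ of $\mathbb E[M_{ij}^J\mid x_i,x_j]$. Average over $J$, and note that
$$\mathbb E[M_{ij}\mid x_i,x_j]=(n-2)(n-3)n^{-3}\kappa_n(x_i,x_j)\qquad(i\ne j).$$
Apply Hoeffding's inequality once more to $n^{-1}\sum_j\kappa_n(x_i,x_j)$. Both quantities in the lemma then have expectation $O(\Delta^{-1/2}\log n)$, and Markov's inequality completes the proof. □

Let $G$ be the sum of the six matrices $M^{1b'}[1,\sigma]$, for $b'=2,3,4$ and $\sigma=\pm1$. By Lemma 3, its row and column sums are bounded w.h.p. The next lemma shows that the error cannot concentrate on a few points.

**Lemma 4.** *There is a finite family $\mathcal M$ of matrices as in Lemma 3, with fixed test functions, such that w.h.p. every $Y\in\mathcal F$ satisfies*
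$$a\le C\Big(\tau\mathbf 1+Gh+\sum_{M\in\mathcal M}|MU|\mathbf 1\Big), \tag{9}$$
$$\alpha\le C\Big(\tau+\frac1n\sum_ia_i\Big). \tag{10}$$

*Proof.* Choose small closed balls in the interior of $K$ around $d+1$ affinely independent points. Fix a norm on affine functions. If the balls are small enough, every affine function $\ell$ satisfies $\sigma\ell\ge c\|\ell\|$ on one of them, for some sign $\sigma$. Apply this to
$$\ell_i(y)=h_i+2\langle x_i-y,u_i\rangle/\rho_n.$$
We obtain a ball $B$ and a sign $\sigma$ with $\sigma\ell_i\ge ca_i$ on $B$.

Give each $q=(i,j,k,l)$ with first index $i$ the weight $\Delta^{-1}\chi_q^\sigma1_B(x_j)$. By Lemma 3, the total weight is
$$\int_B\tau^{-1}\big|F(\|x_i-y\|+\sigma\tau)-F(\|x_i-y\|)\big|\,d\mu(y)+o(1).$$
This lies between two positive constants, uniformly in $i$. The lower bound follows from (F2), because $\|x_i-y\|$ is bounded away from $L$ on $B$, and away from zero on half of $B$.

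By (3),
$$\begin{aligned}E_{ij}-E_{kl}={}&\ell_i(x_j)-2\langle\xi_i-\xi_j,u_j\rangle-2\langle\xi_k-\xi_l,u_k-u_l\rangle\\&+h_j-h_k-h_l-2W_{ij}+2W_{kl}.\end{aligned}$$
Sum (8) with the chosen weights. The term $\sigma\ell_i(x_j)$ contributes at least $ca_i$. The terms in $u_j,u_k,u_l$ give bounded multiples of entries in row $i$ of matrices $MU$. Their test functions are $1_B(y_2)$ times a coordinate of $y_1-y_2$ or of $y_3-y_4$. These matrices, over all balls and signs, form $\mathcal M$. For the remaining terms use $2|W_{kl}|\le h_k+h_l$ and $2|W_{ij}|\le th_i+h_j/t$. With $t$ a small constant, $th_i$ is absorbed by $ca_i$. This proves (9).

Since $|M|\le CG$ for $M\in\mathcal M$, (9) implies $a\le C\tau\mathbf 1+CGa$. Iterating $\nu=\lceil4/\epsilon\rceil$ times gives $a\le C\tau\mathbf 1+CG^\nu a$. By Lemma 3, $G=G_0+G_1$, where $G_0$ has entries in $[0,C/n]$ and $\|G_1\|\le6\Delta^{-1/4}$. The absolute row and column sums of $G$ and $G_1$ are bounded. Hence every term in
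$$G^\nu=G_1^\nu+\sum_{t=0}^{\nu-1}G^tG_0G_1^{\nu-1-t}$$
has entries $O(1/n)$. This proves (10). □

### 4.2 Subadditive functions

**Lemma 5.** *There is $s_0>0$, depending only on $\mu$, such that the following holds for $0<s\le s_0$. Let $\eta$ be bounded and measurable on $(0,L)$. Suppose that*
$$\frac{\eta(t+t')}{t+t'}\le\frac{\eta(t)}t+\frac{\eta(t')}{t'} \tag{11}$$
*whenever $t,t',t+t'$ lie in a fixed set of full measure. If $\int_0^L\eta\,dF=0$ and $\int_0^s\eta\,dF\le0$, then $\eta=0$ almost everywhere.*

*Proof.* Assume $s\le L/4$. The constants in this proof do not depend on $s$, and pointwise statements hold almost everywhere.

Let $\beta$ be the essential infimum of $\eta(r)/r^2$ on $(0,s)$. By (11) with $t=t'$, it equals the essential infimum on $[s/2,s)$, so it is finite. The function $g(r)=\eta(r)/r-\beta r$ is subadditive in the sense of (11). It is nonnegative on $(0,s)$ and has essential infimum zero on $[s/2,s)$. By (F2),
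$$Q:=\int_0^srg(r)\,dF(r)\ge cs^d\int_{s/4}^sg(r)\,dr.$$

We claim that
$$g\le CQs^{-d-1}\quad\text{on }[s,L). \tag{12}$$
For $r\in[s,3s/2]$, average $g(r)\le g(t)+g(r-t)$ over $|t-r/2|\le s/4$. For $r\in[3s/2,2s]$, average over $t\in[r-5s/4,r-s]$ and use the first case. For larger $r$, choose $t\in[s/2,s)$ in the full-measure set with $g(t)$ arbitrarily small. Subtracting at most $2L/s$ copies of $t$ brings $r$ into $[s,2s]$. This proves (12).

The hypothesis on $(0,s)$ reads $Q+\beta\int_0^sr^2\,dF\le0$. By (F1), it gives $\beta\le-cQs^{-d-2}$. Therefore
$$0\le\int_s^L\eta\,dF=\int_s^Lrg\,dF+\beta\int_s^Lr^2\,dF\le Qs^{-d-2}(Cs-c).$$
For small $s$ this forces $Q=0$. Then $g\le0$ on $(0,L)$ and $\beta\le0$, so $\eta\le0$. Since $\eta$ has mean zero and $f>0$ on $(0,L)$, it vanishes. □

From now on we assume $0<\theta\le\theta_0:=F(s_0)$.

### 4.3 Error analysis

**Theorem 1.** *Under the assumptions of Section 3.1, with $\theta\le\theta_0$, w.h.p. every $Y\in\mathcal F$ satisfies*
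$$\alpha(Y)\le(\log n)\Big(\tau+\min\Big\{\frac{\max\{0,\langle\omega,E\rangle\}}{n^2},\ \frac{\operatorname{tr}W}n\Big\}\Big).$$

*Proof.* Place the models for all $n$ on one probability space. It suffices to show that every subsequence has a further subsequence along which the bound almost surely holds for all large $n$.

Consider the test functions used in Lemma 4, together with the functions $\Phi(y_1,y_2)$ in a countable dense set of nonnegative continuous functions on $K^2$. By a diagonal argument, we may choose the further subsequence so that the following hold almost surely.

- The empirical measure $\mu_n$ converges weakly to $\mu$, and the limit in Lemma 2 holds.
- The conclusions of Lemma 4, and of Lemma 3 for each of these test functions, hold for large $n$.
- For each of the kernels, and each polynomial $\tilde\kappa$ with rational coefficients,
$$n^{-2}\sum_{i,j}|\kappa_n-\tilde\kappa|(x_i,x_j)\to\|\kappa-\tilde\kappa\|_{L^1(\mu\otimes\mu)}. \tag{13}$$

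For the last item, note that the left-hand side has the stated limit in mean and has variance $O(1/n)$.

Fix such an outcome, and suppose that the bound fails for infinitely many $n$. For the offending matrices, $\tau=o(\alpha)$. After passing to a subsequence, either

$$\text{(I)}\quad\langle\omega,E\rangle\le o(n^2\alpha),\qquad\text{or}\qquad\text{(II)}\quad\operatorname{tr}W=o(n\alpha).$$

By (4), the signed measure with mass $E_{ij}/(n^2\alpha)$ at $(x_i,x_j)$ is dominated by $C\mu_n\otimes\mu_n$. We may assume that it converges weakly to $E_\infty\,d(\mu\otimes\mu)$, with $E_\infty$ bounded. The convergence extends to bounded integrands that are continuous almost everywhere. By (4), (13) and Lemma 3, each of our matrices $M$ satisfies
$$\frac{\langle M,E\rangle}{n\alpha}\to\iint\kappa E_\infty\,d\mu\,d\mu. \tag{14}$$

*Step 1: the limit depends only on distance.* Take $\phi=\Phi(y_1,y_2)\ge0$. Summing (8) with weights $\chi_q^\sigma\phi(x_q)/(n\Delta)$ gives
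$$\sigma n^{-1}\big\langle M^{12}[\phi,\sigma]-M^{34}[\phi,\sigma],E\big\rangle\le C\tau.$$
Write $r=\|y-y'\|$. Let $\bar\Phi(r)$ and $\eta(r)$ be the conditional expectations of $\Phi$ and $E_\infty$ given $r$, under $\mu\otimes\mu$. For either sign, the two limit kernels are $\Phi(y,y')f(r)$ and $\bar\Phi(r)f(r)$. Using both signs in (14), we get
$$0=\iint f(r)\big(\Phi-\bar\Phi(r)\big)E_\infty\,d\mu\,d\mu=\iint f(r)\,\Phi\,\big(E_\infty-\eta(r)\big)\,d\mu\,d\mu.$$
The functions $\Phi$ span a dense subspace of $C(K^2)$, so $E_\infty=\eta(r)$ almost everywhere. Also $\mathbf 1^TE\mathbf 1=2n\operatorname{tr}Z=0$, so $\int\eta\,dF=0$.

*Step 2: the limit is zero.* Let $t,t',t+t'\in(0,L)$ be Lebesgue points of $\eta$. By convexity, the interior of $K$ contains collinear points $y_0,y_1,y_2$, in this order, with consecutive distances $t$ and $t'$. The coefficients
$$(w_0,w_1,w_2)=(1/t,\ -1/t-1/t',\ 1/t')$$
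satisfy $\sum_jw_j=0$ and $\sum_jw_jy_j=0$. For small $\iota>0$, choose indices $i_j$ with $\|x_{i_j}-y_j\|\le\iota$. Let $w\in\mathbb R^n$ have entries $w_j$ at these indices and zeros elsewhere. Then
$$w^TEw=-2w^TZw=-4\langle\Xi^Tw,U^Tw\rangle-2w^TWw.$$
The first term is $O(\iota\alpha)$, with a constant depending on $t,t'$. The second is nonpositive.

Average over the choices of indices, divide by $\alpha$, and let $n\to\infty$ and then $\iota\to0$. The distance between $\mu$-random points in two of the balls has a density bounded by $C/\iota$, supported within $2\iota$ of the distance between the centers. So the averages of $\eta$ tend to its values at the Lebesgue points. We obtain
$$w_0w_1\eta(t)+w_1w_2\eta(t')+w_0w_2\eta(t+t')\le0,$$
which is (11).

In case (I), Lemma 2 gives $\int_0^s\eta\,dF\le0$, and Lemma 5 gives $\eta=0$. In case (II), $w^TWw=O(h_{i_0}+h_{i_1}+h_{i_2})$ has average $o(\alpha)$, so (11) is an equality. Lemma 5 then applies to $\eta$ or to $-\eta$, and again $\eta=0$.

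*Step 3: the error is $o(\alpha)$.* Identify continuous functions $\psi,\psi'$ on $K$ with their vectors of sample values. Since $Z=-\frac12VEV$ and $E_\infty=0$, we have $\psi^TZ\psi'=o(n^2\alpha)$. The columns of $\Xi$ are bounded linear combinations of $\mathbf 1$ and the coordinate functions. Hence
$$\operatorname{tr}W=-\operatorname{tr}\big((\Xi^T\Xi)^{-1}\Xi^TZ\Xi\big)=o(n\alpha),\qquad\psi^TU=o(n\alpha).$$
The first estimate gives $\mathbf 1^TGh=o(n\alpha)$. The second shows that $n^{-1}\sum_j\tilde\kappa(x_i,x_j)u_j=o(\alpha)$, uniformly in $i$, for every polynomial $\tilde\kappa$. By Lemma 3 and (13), each $M\in\mathcal M$ therefore satisfies
$$\limsup\frac{\mathbf 1^T|MU|\mathbf 1}{n\alpha}\le C\|\kappa-\tilde\kappa\|_{L^1(\mu\otimes\mu)}.$$
The right-hand side can be made arbitrarily small. Summing (9) now gives $\sum_ia_i=o(n\alpha)$. By (10), $\alpha=o(\alpha)$, a contradiction. □

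**Theorem 2.** *Under the assumptions of Theorem 1, w.h.p. every sequence generated by (7) satisfies*
$$\alpha(Y^{(k)})\le2\tau\log n\quad\text{for all }k\ge0.$$
*In particular, $Y^{(0)}$ has exactly $d$ eigenvalues above $n/\log n$. The entries of $\mathcal D(Y^{(k)})-\mathcal D(Y^\star)$ and the point errors $\|R_i-\xi_i\|$ of Lemma 1 are at most $n^{1+2\epsilon}/m$ in absolute value.*

*Proof.* By (5), $Y^\star$ is feasible. So $\langle\omega,E\rangle\le0$ for $Y^{(0)}$, and Theorem 1 gives the case $k=0$.

Suppose the bound holds for $k-1$. Lemma 1 gives $\|P_k-P^\star\|\le C\tau\log n$. Comparison with $Y^\star$ in (7b) gives $v_k\le\|P_k-P^\star\|^2$. For $Y=Y^{(k)}$ and large $n$,
$$\frac{\operatorname{tr}W}n=\frac1n\|(I-P^\star)Y^{1/2}\|_F^2\le2v_k+2\|P_k-P^\star\|^2\le\tau.$$
Theorem 1 closes the induction. The other claims follow from (2), (4) and Lemma 1. □

The scale $n/m$ is the resolution of the data, by the perturbation argument used for triplets in [8]. By (F1), moving $x_1$ a distance $t$ changes an observed comparison with probability $O(tm/n)$.

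## 5 Exactness of the relaxation

### 5.1 Optimality conditions and duality

By (5), $Y^\star\in\mathcal T$ satisfies the inequalities in (7b) strictly. So there is an optimal multiplier $z\ge0$. Every solution minimizes the Lagrangian
$$\mathcal L(Y,z)=\langle V-P_k,Y\rangle-\langle z,\mathcal AY-n^{-5}\mathbf 1\rangle$$
over $\mathcal T$, and the minimum is $nv_k\ge0$. It follows that the range of every solution lies in the eigenspace of the smallest eigenvalue of
$$S=V-P_k-\mathcal A^*z\quad\text{on }\mathbf 1^\perp.$$

On this subspace, $V-P_k$ has $d$ zero eigenvalues, and its other eigenvalues equal one. Each constraint matrix is a difference of two positive semidefinite matrices of norm two, so $\|\mathcal A^*z\|\le2\,\mathbf 1^Tz$. By Weyl's inequality,
$$\mathbf 1^Tz<1/4\quad\Longrightarrow\quad\operatorname{rank}Y^{(k)}\le d. \tag{15}$$
To bound the multiplier, let $Y'\in\mathcal T$ satisfy $\mathcal AY'\ge(n^{-5}+t)\mathbf 1$ with $t>0$. Then $\mathcal L(Y',z)\ge0$ gives
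$$\mathbf 1^Tz\le\langle V-P_k,Y'\rangle/t. \tag{16}$$

### 5.2 Convergence analysis

We need strictly feasible points with a small objective value. The first step is a configuration near $\Xi$ whose margin is much larger than $\tau^2$. Recall that $m_*=n^{2d/(2d-1)}\le n^2$.

**Lemma 6.** *Suppose $m\ge n^\delta m_*$. Then w.h.p. there is $\widetilde Y=\widetilde\Xi\widetilde\Xi^T\in\mathcal T$, with $\widetilde\Xi\in\mathbb R^{n\times d}$, such that $\max_i\|\tilde\xi_i-\xi_i\|\le C\tau$ and $\mathcal A\widetilde Y\ge\gamma\mathbf 1$, where*
$$\gamma=\begin{cases}c\,n^{2-5\epsilon}/(mm_*)&\text{if }m\le n^{3+4\epsilon},\\ n^{-\epsilon}/m&\text{if }m>n^{3+4\epsilon}.\end{cases}$$

*Proof.* In the second case, take $\widetilde\Xi=\Xi$ and use (5). In the first case, put $\tau'=n^{1-5\epsilon}/m$ and $t_0=n/m_*$. Then $\tau'=o(t_0)$ and $t_0^{2d-1}=1/n$.

We first claim that w.h.p.
$$r_{e'}\max\{r_{e'}-r_e,\ \tau'\}\ge\tau't_0\quad\text{for all }(e,e')\in\Omega. \tag{17}$$
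Indeed, by (F1), the expected number of violations is at most
$$Cm\int_0^{t_0}t^{2d-2}\min\{t,\tau't_0/t\}\,dt\le Cm\tau't_0^{2d-1}\log n=o(1).$$

Call an observed comparison *tight* if its gap $r_{e'}-r_e$ is at most $\tau'$. The expected number of tight comparisons on only three indices is $O(n^3p\tau')=o(1)$. So we may assume that they all have four indices.

Let $\ell_0=\lceil1/\epsilon\rceil$. Consider sequences of at most $\ell_0$ distinct tight comparisons, each after the first sharing an index with an earlier one. Expose the points and the observations in order. The expected number of sequences of a given type is bounded by a product of the following factors:

- $Cn^4p\tau'=Cn^{1-5\epsilon}$ for the first comparison;
- $Cn^jp\tau'=Cn^{j-3-5\epsilon}$ for a later one with $j\in\{1,2,3\}$ new indices;
- $Cp\le Cn^{-1+4\epsilon}$ for one with no new index.

The product is $o(1)$ if some later comparison has fewer than three new indices, or if the length is $\ell_0$. Thus w.h.p. each connected component of tight comparisons has fewer than $\ell_0$ members, and can be listed so that each member after the first has three new indices.

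Process each component in this order. For its $t$-th comparison, choose a new index and move that point a distance $t\tau'/(8\ell_0)$. The move is along the line through the current position of its partner in the pair, in the direction that increases the gap. By (17), both pairs have length at least $t_0/2$, so the gap grows by the full amount.

At most one point of this comparison was moved earlier, by at most $(t-1)\tau'/(8\ell_0)$, and none is moved later. Its final gap is therefore at least $\tau'/(8\ell_0)$. No point moves more than $\tau'/8$, so every other comparison keeps half its gap. In all comparisons, the longer pair keeps half its length. By (17), all differences of squared distances are now at least $c\tau't_0$. Centering and rescaling gives $\widetilde\Xi$. □

Put $\zeta=C\tau^2\log^2n$, with $C$ large enough. In both cases of Lemma 6, $n^{-5}=o(\gamma)$. For large $n$,
$$\frac{n\zeta}\gamma\le\begin{cases}n^{1+8\epsilon}m_*/m&\text{if }m\le n^{3+4\epsilon},\\ Cn^{3+3\epsilon}(\log n)^2/m&\text{if }m>n^{3+4\epsilon}.\end{cases} \tag{18}$$
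In particular, $\zeta=o(\gamma)$.

The next lemma moves toward $\widetilde Y$ by interpolating the factors. The margin gained is linear in the step, while the objective incurred is quadratic.

**Lemma 7.** *Assume the conclusion of Lemma 6, and let $n$ be large. Let $Y\in\mathcal F$ satisfy $\alpha(Y)\le2\tau\log n$, and let $P$ be as in Lemma 1. For every $\lambda\in(0,1]$ there is $Y'\in\mathcal T$ with*
$$\mathcal AY'\ge(n^{-5}+\lambda\gamma/2)\mathbf 1,$$
$$\langle V-P,Y'\rangle\le(1-\lambda)(1+\lambda/2)\langle V-P,Y\rangle+2n\lambda^2\zeta.$$

*Proof.* Take $R$ from Lemma 1 and set $\Gamma=\widetilde\Xi-R$. The rows of $\Gamma$ have squared norm at most $\zeta$. Define
$$\begin{aligned}Y_\lambda&=(R+\lambda\Gamma)(R+\lambda\Gamma)^T+(1-\lambda)(Y-RR^T)\\&=(1-\lambda)Y+\lambda\widetilde Y-\lambda(1-\lambda)\Gamma\Gamma^T.\end{aligned}$$
The first expression shows that $Y_\lambda\succeq0$ and $Y_\lambda\mathbf 1=0$. Since $(V-P)R=0$, it also gives
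$$\langle V-P,Y_\lambda\rangle\le(1-\lambda)\langle V-P,Y\rangle+n\lambda^2\zeta.$$
The second expression gives $n(1-\lambda\zeta)\le\operatorname{tr}Y_\lambda\le n$ and
$$\mathcal AY_\lambda\ge\big((1-\lambda)n^{-5}+\lambda\gamma-4\lambda\zeta\big)\mathbf 1\ge(n^{-5}+\lambda\gamma/2)\mathbf 1.$$
Take $Y'=nY_\lambda/\operatorname{tr}Y_\lambda$. The scaling factor lies in $[1,1+\lambda/2]$. □

**Theorem 3.** *Under the assumptions of Section 3.1, let $\theta\le\theta_0$ and $m\ge n^\delta m_*$. Then w.h.p. every sequence generated by (7) satisfies*
$$\operatorname{rank}Y^{(k)}=d\quad\text{for all }k\ge\max\big\{1,\ n^\delta(nm_*/m)^2\big\}.$$
*For these $k$ and every optimal multiplier, the smallest eigenvalue of $S$ on $\mathbf 1^\perp$ has multiplicity $d$ and is separated from the others by $1-o(1)$.*

*In particular, at most $n^2$ SDPs produce a realization of $\Omega$ in $\mathbb R^d$. Two SDPs suffice if $m\ge n^{1+\delta}m_*$, which includes the complete ordering in every dimension.*

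*Proof.* By Theorem 2, Lemma 7 applies to every iterate. Taking $Y=Y^{(0)}$ and $\lambda=1$ gives $v_1\le2\zeta$.

Since $P_{k+1}$ projects on leading eigenvectors of $Y^{(k)}$, we have $\langle V-P_{k+1},Y^{(k)}\rangle\le nv_k$. Hence $v_{k+1}\le v_k$, and Lemma 7 gives
$$v_{k+1}\le(1-\lambda/2)v_k+2\lambda^2\zeta\quad\text{for all }\lambda\in(0,1].$$
If $v_k>0$, the choice $\lambda=v_k/(8\zeta)$ yields $v_{k+1}\le v_k-v_k^2/(32\zeta)$. It follows that $v_k\le32\zeta/k$ for all $k\ge1$.

Now apply Lemma 7 to $Y^{(k-1)}$ with $\lambda=k^{-1/2}$. The resulting matrix satisfies $\langle V-P_k,Y'\rangle\le66\,n\zeta/k$. For $k=1$ this holds because $1-\lambda=0$, and for $k\ge2$ it follows from the bound on $v_{k-1}$. By (16), every optimal multiplier satisfies
$$\mathbf 1^Tz\le\frac{132\,n\zeta}{\gamma\sqrt k}. \tag{19}$$
In the first case of (18), the right-hand side is at most $132\,n^{8\epsilon-\delta/2}=o(1)$ for the stated $k$. In the second case it is $o(1)$ for all $k\ge1$.

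By (15), $\operatorname{rank}Y^{(k)}\le d$, and by Theorem 2 the rank is at least $d$. The range of $Y^{(k)}$ lies in the bottom eigenspace of $S$, and $\|S-(V-P_k)\|=o(1)$. This proves the claim about the eigenvalues. Finally, the threshold for $k$ is at most $n^{2-\delta}$, and it equals one when $m\ge n^{1+\delta}m_*$. □

### 5.3 Low-rank projections in PDHG

We now return to the truncation proposed in [11]. Let $p=1$, and keep in $\mathcal A$ only the comparisons of consecutive distances. Since $\|\mathcal D(Y)\|_F\le4\sqrt n\,\|Y\|_F$, we have $\|\mathcal A\|\le6\sqrt n$. PDHG for (7b) with $k=1$, with stepsizes $1$ and $1/(144n)$, is
$$Y_{j+1}=\Pi_{\mathcal T}\big(Y_j-V+P_1+\mathcal A^*z_j\big), \tag{20a}$$
$$z_{j+1}=\max\Big\{0,\ z_j+\frac{n^{-5}\mathbf 1-\mathcal A(2Y_{j+1}-Y_j)}{144n}\Big\}. \tag{20b}$$

We use the standard convergence result for PDHG [5, 16]. The product of the stepsizes and $\|\mathcal A\|^2$ is less than one, so the iterates converge to a saddle point. Their distance to any saddle point is nonincreasing in the norm with square
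$$\|Y\|_F^2+2\langle z,\mathcal AY\rangle+144n\|z\|^2.$$

**Corollary 1.** *Under the assumptions of Theorem 3 with $p=1$, start (20) at $(Y^{(0)},0)$. Then w.h.p. every projection in (20a) has rank $d$ and is determined by the $d$ leading eigenpairs of its argument. After finitely many iterations, every $Y_j$ gives a realization of the complete ordering in $\mathbb R^d$.*

*Proof.* Let $(\widehat Y,\hat z)$ be a saddle point. The feasible set is unchanged by dropping the redundant comparisons, so the proof of (19) applies to $\hat z$. With $m=n^4$, it gives $\|\hat z\|=o(n^{-1/2})$. Theorem 2 shows that both $\widehat Y$ and $Y^{(0)}$ are within $o(1)$ of $Y^\star$ in Frobenius norm.

The squared norm above is comparable to $\|Y\|_F^2+n\|z\|^2$. Hence $\|Y_j-Y^{(0)}\|=o(1)$ and $\|\mathcal A^*z_j\|=o(1)$, uniformly in $j$. The argument of (20a) is therefore within $o(1)$ of $Y^{(0)}-(V-P_1)$. On $\mathbf 1^\perp$, it has $d$ eigenvalues of order $n$ with sum $n+o(1)$, and its other eigenvalues are $-1+o(1)$.

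Projection on $\mathcal T$ shifts these eigenvalues by a common amount and takes positive parts, so that the sum is $n$. The shift is $o(1)$, so exactly the leading $d$ survive. The last claim holds because the limit of $Y_j$ satisfies every comparison with margin $n^{-5}$. □

## 6 Conclusions

For noiseless comparisons among random points from a density bounded above and below on a convex body, semidefinite programming finds an exact realization in the true dimension. Two programs suffice for the complete ordering. The second is strictly complementary, which justifies truncating its projections to rank $d$ after a warm start. Polynomially many programs suffice for $n^{2d/(2d-1)+\delta}$ random comparisons.

Below that number, and down to $n^{1+\delta}$, we prove accuracy but not exactness. The proof stops there because the data begin to include comparisons in which both distances are below the resolution $n/m$. The analysis is asymptotic and gives no explicit sample size. Noisy data, triplet-only data and growing dimension are not covered.
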